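# A clock solves every maze in almost linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-stationary memoryless policies, which choose each action from the current observation and the time. We show that in every maze with $n$ cells, in any dimension, such a policy can take a wall-sensing robot from an unknown start to any chosen cell in $n^{1+o(1)}$ steps. The earlier general bounds are quadratic, and a linear number of steps is necessary. The policy is computed from the map in polynomial time, with no baseline distribution. It follows that, for every reward function, a clock does as well as full observation of the state, up to $n^{1+o(1)}$ steps' worth of reward. We also show that a clock suffices when the robot must first work out which maze it is in.

## 1 Introduction

Memoryless policies are the simplest way to act in a POMDP, but stationary ones can be very poor, and good ones are hard to find [9]. Bagnell, Kakade, Ng and Schneider [2] proposed letting the policy depend on time. In a hallway, this cuts the time to reach the goal from quadratic to linear. On three benchmark mazes, their non-stationary policies came within 25% of the best performance possible with unlimited memory. Their guarantee, however, is relative to a given baseline distribution, and does not say whether a good memoryless policy exists. The general bounds we know of for mazes are all quadratic or worse, whether they come from random walks [1], synchronizing words [8], or gathering particles under a common control [10].

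In this paper, we show that essentially the full speedup of the hallway is available in every maze. We give an algorithm that builds a memoryless policy of length $n^{1+o(1)}$ after which the robot is in a known cell, wherever it began. From then on the time determines the state, and partial observability costs nothing. The bound does not depend on the dimension or on the number of actions.

## 2 Preliminaries

A *maze* $M$ has a finite set of cells, a set of moves, and an observation $o(x)$ for each cell $x$. A move $a$ is either *open* at $x$, leading to a cell $xa$, or *blocked*, leaving the robot in place. For a word $u$ of moves, $xu$ is *defined* if each move is open when it is made. We require that every cell be reachable from every other, and that the following hold.

- **Moves are reversible.** Each move $a$ has an inverse $a^{-1}$, with $(a^{-1})^{-1}=a$. If $xa$ is defined, then $xaa^{-1}$ is defined and equals $x$.
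- **Walls are sensed.** The observation $o(x)$ determines which moves are open at $x$.
- **Moves commute.** If $xuw$ and $xwu$ are both defined and $|u|,|w|\le 2|M|$, then $xuw=xwu$.

The length restriction only enlarges the class, and is there for our induction. By reversibility, each word acts injectively on the cells where it is defined.

The main example is a *grid maze*: a finite connected subgraph of $\mathbb Z^d$, with the $2d$ unit moves. Its observation reports the open directions and possibly other features of the cell.

A *clock policy* is a sequence $(\pi_0,\ldots,\pi_{T-1})$ of maps from observations to actions. This is the class *ND* of non-stationary deterministic memoryless policies in [2]. An action is a move or *wait*; Section 4.1 removes the need to wait in grid mazes. A policy *resets* $M$ if it ends in the same cell from every start.

We picture a *token* on each cell that the robot might occupy. Tokens with equal observations must take equal actions, and tokens that meet become one. Resetting means reducing $n$ tokens to one.

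Write $x\equiv_t y$ if every word $u$ with $|u|\le t$ that is defined at $x$ is also defined at $y$, with $o(xu)=o(yu)$. This is an equivalence relation. We also apply it to cells of different mazes that share their moves and observations. A maze is *reduced* if $x\equiv_\infty y$ implies $x=y$. We use four standard facts (cf. Moore [11]).

- **(F1)** If $x\equiv_t y$, $|u|\le t$, and $xu$ is defined, then $xu\equiv_{t-|u|}yu$.
- **(F2)** If $x\not\equiv_t y$, then some word of length at most $t$ *separates* them. That is, it is defined at both cells, and the observations agree after each proper prefix and differ at the end. Any shortest witness does this.
- **(F3)** In a union of mazes with $k$ cells in all, $\equiv_{k-1}$ equals $\equiv_\infty$. Indeed, the partitions $\equiv_0,\equiv_1,\ldots$ become strictly finer until they stop changing.
- **(F4)** If $x$ and $y$ lie in reduced mazes and $x\equiv_\infty y$, then $xu\mapsto yu$ is an isomorphism of the two mazes.

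## 3 The Reset Algorithm

Like the greedy algorithm for synchronizing words [6], ours merges a few tokens at a time. When $m$ tokens remain, some two are within distance $O(n/m)$. If they could be merged in that many steps, the total would be $O(n\log n)$.

The obstacle is symmetry. In a repetitive part of the maze, nearby tokens see the same things and move in lockstep for a long time. We show that such a region looks like a much smaller maze, which we call its *crystal*. We reset the crystal recursively, and then bring a whole line of tokens to a place where the pattern breaks, so that they share the cost of the trip.

**Algorithm 1 (Reset)** *Given a reduced maze with $n$ cells and a threshold $L$, put a token on every cell.*

> *while $m\ge2$ tokens remain*
>
> > *If $m\le L$, separate any two tokens and merge them (Lemma 1).*
> >
> > *Otherwise set $K=\lceil 2n/m\rceil$, and classify each token as rough or crystalline (Lemma 2).*
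> >
> > > *If more than $m/2$ are rough, merge two nearby rough tokens (Lemma 3).*
> > >
> > > *If not, take the most densely occupied crystal, run its reset policy, and sweep a line of tokens together (Lemma 4).*

**Theorem 1 (Performance Guarantee)** *Every reduced maze with $n$ cells is reset by a clock policy of length*

$$n\cdot 2^{O(\sqrt{\log n\,\log\log n})},$$

*where the implied constant is absolute. With a suitable $L$, Algorithm 1 finds such a policy in time polynomial in the size of the maze's description.*

The proof uses four lemmas. In each of them we specify actions only for the tokens of interest. The other tokens may move arbitrarily, since the number of tokens never increases.

### 3.1 Merging two tokens

**Lemma 1 (Merging)** *Suppose two tokens with different observations stand at the ends of a walk of length $k$. They can be merged in at most $k$ steps, during which each token only waits or advances along the walk toward the other.*

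**Proof.** Let $c_0,\ldots,c_k$ be the observations along the walk. We keep the tokens at positions $i<j$ with $c_i\ne c_j$. If $j=i+1$, the first token advances and we are done. Otherwise, use the first applicable rule.

- If $c_{i+1}\ne c_j$, the first token advances alone.
- If $c_{j-1}\ne c_i$, the second token advances alone.
- In the remaining case $c_{i+1}=c_j\ne c_i=c_{j-1}$. Hence $i+1<j-1$, and both tokens advance.

Each rule keeps the observations different and reduces $j-i$. $\quad\square$

By (F2) and (F3), any two tokens in a reduced maze can be separated in fewer than $n$ steps. They can then be merged along a shortest path, for a total of fewer than $2n$ steps.

### 3.2 Rough cells and crystals

For the next three lemmas, fix a reduced maze $M$ with $n$ cells and $m\ge2$ tokens. Let $K=\lceil 2n/m\rceil$, so that $K\le n$, and let $\ell\ge\log_2 n$ be an integer. Suppose that every reduced maze with fewer than $K$ cells can be reset in $\tau$ steps, and put

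$$r=\tau+4K+4\ell^2K. \tag{1}$$

The next lemma is in the spirit of the Morse–Hedlund theorem [12]: having few local patterns forces periodicity.

**Lemma 2 (Dichotomy)** *For each cell $x$ we can find one of the following:*

*(a) $K$ words of length less than $K$ that lead from $x$ to cells no two of which are $\equiv_r$;*

*(b) a reduced maze $Q$ with fewer than $K$ cells, one of which is $\equiv_r x$.*

**Proof.** Grow a connected set $R$ from $\{x\}$, repeatedly adding a neighboring cell that is not $\equiv_r$ to any cell already in $R$. If $R$ reaches size $K$, we have (a).

Otherwise the process stops with $|R|<K$. For $z\in R$ and $a$ open at $z$, let $z\circ a$ be the unique cell of $R$ that is $\equiv_r za$. Let $Q$ have the cells and observations of $R$, with the transitions $\circ$. It is connected, since moves within $R$ are unchanged. Write $\bar z$ for $z$ regarded as a cell of $Q$.

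We claim that $z\equiv_t\bar z$ for all $z\in R$ and $t\le r$. This is clear for $t=0$. If it holds for $t-1$, then for each open move $a$,

$$za\equiv_r z\circ a\equiv_{t-1}\overline{z\circ a}=\bar za,$$

which gives the claim for $t$.

Distinct cells of $Q$ are therefore not $\equiv_r$, so $Q$ is reduced. By (F3), whose proof uses neither reversibility nor commutativity, cells of $Q$ that are $\equiv_K$ are equal.

It remains to check those two axioms. Note that $r\ge5K$. By (F1), $\bar zaa^{-1}\equiv_{r-2}zaa^{-1}=z\equiv_r\bar z$, so $Q$ is reversible. Now let $|u|,|w|\le2|Q|$, with $\bar zuw$ and $\bar zwu$ defined. Then $zuw$ and $zwu$ are defined in $M$, where they are equal. Hence $\bar zuw\equiv_{r-4K}\bar zwu$, and these two cells are equal as well. $\quad\square$

Either outcome for $x$ is also valid for every cell $\equiv_{r+K}x$. We apply the lemma to one cell of each $\equiv_{r+K}$ class and use the result for the whole class. Cells with outcome (a) are *rough*. The others are *crystalline*, with crystal $Q$.

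**Lemma 3 (Rough tokens)** *If more than $m/2$ tokens are rough, then two of them can be merged in at most $3\tau+29\ell^2K$ steps.*

**Proof.** Each rough token $x$ has $K$ words $u$, which give $K$ distinct cells $xu$. Since $Km/2\ge n$, there are rough tokens $x\ne y$ with $xu=yu'$, where $u$ is one of the words of $x$ and $u'$ is one of the words of $y$.

Suppose that $x\equiv_{r+K}y$. Then the two tokens have the same list of words, and $xu=yu'\equiv_r xu'$. This forces $u=u'$, and then $x=y$ by injectivity, a contradiction.

So the tokens can be separated in at most $r+K$ steps. They began within distance $2K$, so they are now joined by a walk of length at most $2(r+K)+2K$. By Lemma 1, the total is at most $3r+5K\le3\tau+29\ell^2K$. $\quad\square$

### 3.3 Sweeping a crystal

**Lemma 4 (Crystalline tokens)** *If at least $m/2$ tokens are crystalline, then for some $k\ge1$ we can remove at least $k$ tokens in at most $k(\tau+40\ell^2K)$ steps.*

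**Proof.** *Step 1: putting tokens in phase.* Consider crystals up to isomorphism. Let $m_Q$ be the number of tokens with crystal $Q$, and let $n_Q$ be the number of cells of $M$ that are $\equiv_{2K}$ to some cell of $Q$. By (F3) and (F4), no cell is counted for two crystals. Thus $\sum_Q n_Q\le n$, while $\sum_Q m_Q\ge m/2$. Choose $Q$ with $m_Q>0$ and $n_Q\le Km_Q$, and let $q=|Q|$.

Run the reset policy of $Q$, which ends at some cell $z_*$ of $Q$. Each of the $m_Q$ tokens receives the same observations as the corresponding cell of $Q$, and ends at a cell $\equiv_{r-\tau}z_*$. If two of them have merged, we are done with $k=1$. Otherwise they occupy a set $X$ of $m_Q$ cells, contained in

$$F=\{x\in M:\ x\equiv_{4K}z_*\}.$$

For each $z\in Q$, fix a shortest word $u_z$ from $z_*$ to $z$. The map $x\mapsto xu_z$ sends $F$ injectively to cells that are $\equiv_{3K}z$, and the images for different $z$ are disjoint. Therefore

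$$q|F|\le n_Q\le K|X|. \tag{2}$$

*Step 2: shortest ways out of $F$.* For $z\in Q$ and $a$ open at $z$, call the word $u_z\,a\,u_{za}^{-1}$ a *loop*. Every loop has length at most $2q$, fixes $z_*$, and is defined on all of $F$. For $x\in F$, let $D(x)$ be the least number of loops that lead from $x$ to a cell outside $F$.

This number is finite. Suppose instead that the set $F'$ of cells reachable from $x$ by loops lies in $F$. For $y\in F'$ we have $yu_za=(y\,u_zau_{za}^{-1})u_{za}$. By induction on length, a word that leads from $z_*$ to $z$ leads from $x$ into $F'u_z$, where the observation is $o(z)$. So $x\equiv_\infty z_*$. By (F4), $M$ is isomorphic to $Q$, which contradicts $q<K\le n$.

On the other hand, (1) and (F1) give

$$D(x)>2\ell^2K/q\qquad\text{for all }x\in X. \tag{3}$$

Take any sequence of at most $D(x)$ loops from $x\in F$. Each proper initial part of the sequence ends in $F$. Since moves commute, exchanging two adjacent loops does not change the endpoint. So the endpoint depends only on the vector $e$ that counts the uses of each loop, and we write it as $xe$. Let $|e|$ be the sum of the coordinates of $e$.

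Define the *exit vector* $e(x)$ to be the lexicographically least $e$ with $|e|=D(x)$ and $xe\notin F$. For $x\notin F$, put $e(x)=0$. We claim that

$$e(xf)=e(x)-f\qquad\text{whenever }0\le f\le e(x). \tag{4}$$

This is clear for $f=e(x)$. Otherwise $xf$ lies on a shortest way out, so $D(xf)=D(x)-|f|$, and $e(x)-f$ is a shortest way out from $xf$. If there were a lexicographically smaller one, adding $f$ to it would contradict the choice of $e(x)$.

By (4), the cells $xf$ with $0\le f\le e(x)$ are distinct. If $e(x)$ has $s$ nonzero coordinates, there are at least $2^s$ such cells. Hence

$$e(x)\text{ has at most }\ell\text{ nonzero coordinates.} \tag{5}$$

This counting argument follows Eisenbrand and Shmonin [5].

*Step 3: finding a crowded line.* For $x\in X$, choose a loop $w(x)$ with the largest coordinate in $e(x)$, and call that coordinate $j(x)$. By (3) and (5), $j(x)\ge2\ell K/q$. Group the tokens of $X$ according to the pair

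$$\big(w(x),\ x\,w(x)^{j(x)}\big).$$

In the group with pair $(w,b)$, let $x_*$ be the token with the largest value of $j$, and call that value $J$. By injectivity, each token $x$ of the group equals $x_*w^{J-j(x)}$.

Assign to this group the $J$ pairs $(x_*w^i,w)$ with $0\le i<J$. By (4), these pairs are distinct. Each such pair $(y,w)$ has $y\in F$ and $e(y)_w>0$, and it determines $b=y\,w^{e(y)_w}$. So no pair is assigned to two groups. By (5) and (2),

$$\sum_{\text{groups}}J\ \le\ \ell|F|\ \le\ \frac{\ell K}{q}\,|X|.$$

Some group, with $g$ tokens, therefore has

$$J\le g\,\ell K/q. \tag{6}$$

Since $J\ge2\ell K/q$, this group has $g\ge2$. We merge it into one token.

*Step 4: the sweep.* First play all the loops of $e(x_*)$ other than $w$, which takes at most $2q(\ell-1)J$ steps. Let $y_J$ be the cell that $x_*$ reaches, and put $y_{i-1}=y_iw$. By Step 2,

$$y_J,\ldots,y_1\in F,\qquad y_0\notin F,$$

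and the tokens of the group now stand at $y_{j_1},\ldots,y_{j_g}$, where $1\le j_1<\cdots<j_g=J$.

Choose a word $u$ of length at most $4K$ that separates $y_0$ from $z_*$, and play $w^{j_1}u$. We now have one token, the *leader*, at $y_0u$. Each other token of the group is at a cell $y_iu$ with $i\ge1$, and observes $o(z_*u)\ne o(y_0u)$.

Let $\delta$ be the least of these indices, and call the token at $y_\delta u$ the *front* token. The word $u^{-1}w^\delta u$ describes a walk from the front token to the leader. Apply Lemma 1 to this walk.

Consider another token of the group, at $y_iu$ with $i>\delta$. The same word takes it through $y_i,\ldots,y_{i-\delta}$ to $y_{i-\delta}u$. All of $y_i,\ldots,y_{i-\delta}$ lie in $F$, so it sees exactly what this word produces from $z_*u$ in $Q$. So does the front token, at every position of the walk except the last. Hence the other tokens copy the front token's moves until it merges with the leader.

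After the merge, play the rest of the word $u^{-1}w^\delta u$. The merged token is now the leader at $y_0u$, and every other index has dropped by $\delta$. This round takes at most $2(8K+2q\delta)$ steps.

After $g-1$ rounds, the group is a single token. The values of $\delta$ sum to $J-j_1$. By (6), the number of steps in Step 4 is at most

$$2q(\ell-1)J+4qJ+16gK\ \le\ 20\ell^2gK\ \le\ 40\ell^2K(g-1).$$

Adding the $\tau$ steps of Step 1 proves the lemma with $k=g-1$. $\quad\square$

### 3.4 Proof of Theorem 1

Let the given maze have $N\ge2$ cells, and let $\ell=\lceil\log_2N\rceil$. For an integer $h\ge1$, put $L=2^{h+1}$ and

$$\phi_0=0,\qquad \phi_{i+1}=2L+120\ell^3+6\ell\phi_i.$$

We show by induction on $i$ that every reduced maze with $n\le\min(N,2^{hi})$ cells is reset in $n\phi_i$ steps. For $i=0$ there is only one cell.

Suppose the claim holds for $i$, and let $n\le\min(N,2^{h(i+1)})$. When $m>L$ tokens remain, we have $K-1<2n/m<2^{hi}$ and $K\le3n/m$. We may therefore take $\tau=(K-1)\phi_i$. By Lemmas 3 and 4, the next iteration spends at most

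$$3\tau+40\ell^2K\ \le\ (6\phi_i+120\ell^2)\,\frac nm$$

steps for each token it removes. This bound increases as $m$ falls, and $\sum_{m=2}^n1/m\le\ell$. So these iterations take at most $n\ell(6\phi_i+120\ell^2)$ steps in all. The last $L$ tokens cost at most $2nL$ steps, by Section 3.1. The total is at most $n\phi_{i+1}$.

Taking $i=\lceil\ell/h\rceil$ gives a policy of length at most

$$N\,\big(2^{h+2}+120\ell^3\big)\,(6\ell)^{\lceil\ell/h\rceil}.$$

The choice $h=\lceil\sqrt{\ell\log_2(6\ell)}\,\rceil$ gives the stated bound.

For the running time, the relations $\equiv_t$ and the separating words come from partition refinement. The exit vectors come from breadth-first search: by (4), $e(x)$ is the least of the vectors $e(xw)+1_w$ over loops $w$ that bring $x$ closer to leaving $F$, where $1_w$ is the unit vector of $w$. A call on $n$ cells makes at most one recursive call for each $m\ge5$, on fewer than $2n/m$ cells. Since $\sum_{m\ge5}(2/m)^3\le1/4$, induction shows that there are at most $n^3$ calls in all. $\quad\square$

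## 4 Instantiations

We now apply Theorem 1 to reaching a goal, to general rewards, and to tasks that are usually thought to need memory.

### 4.1 Grid mazes

**Proposition 1 (Reaching a goal)** *In every $n$-cell grid maze, in any dimension, there is a clock policy of length $n^{1+o(1)}$ that ends at a prescribed goal from every start. It observes only the open directions, and it uses only the $2d$ moves, with no wait action.*

**Proof.** Discard everything in the observation except the open directions. The three axioms are immediate. If $x\equiv_\infty y$, then translation by $y-x$ maps the finite set of cells into itself, so $x=y$. The maze is therefore reduced. We reset it and then follow a shortest path to the goal.

Waiting is needed only in Lemma 1, when tokens with one observation wait while tokens with another observation $c$ advance. If the waiting tokens have a blocked direction, they can push against it.

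Otherwise, since the observations differ, $c$ has a blocked direction $a$. Replace the step by two steps. In the first, the tokens observing $c$ push against $a$, and the waiting tokens take $a^{-1}$. The latter land on cells where $a$ is open, so they do not observe $c$. In the second, they return by $a$, and the tokens observing $c$ advance. This at most doubles the costs in Lemmas 1, 3 and 4, which changes only the implied constant in Theorem 1. $\quad\square$

The robot does not need to recognize the goal, and the goal need not be absorbing. Since the dimension is arbitrary, the proposition also covers joint configurations of several objects that slide one at a time, with $n$ the number of reachable configurations.

### 4.2 General rewards

Give each cell a reward in $[0,1]$. As in [2], the value of a policy is its expected average reward over $T$ steps, and $\mathrm{opt}$ denotes the best value in a class. Let *HD* be the class of history-dependent policies, and *FO* the class of policies that observe the true state.

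**Proposition 2 (Policy ordering in mazes)** *For every reduced maze with $n$ cells, every reward function and every start distribution,*

$$\mathrm{opt}(FO)-\frac{n^{1+o(1)}}{T}\ \le\ \mathrm{opt}(ND)\ \le\ \mathrm{opt}(HD)\ \le\ \mathrm{opt}(FO).$$

*A clock policy attaining the lower bound can be found in time polynomial in $T$ and the size of the maze.*

**Proof.** Only the first inequality needs an argument. By dynamic programming, find a $T$-step trajectory of largest total reward over all starting cells. Reset the maze, walk to the start of this trajectory, and replay it until time runs out. We lose at most one unit of reward for each step spent before the replay. $\quad\square$

This also supplies the input that the PSDP algorithm of [2] requires. By Theorem 1 of that paper, exact PSDP run with the state distributions of a clock policy as its baseline returns a policy that is at least as good. In mazes, a baseline for which PSDP meets the bound of Proposition 2 can therefore be computed from the map.

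### 4.3 Tasks with a hidden context

A common test of memory, such as the T-maze of [3], shows the robot a cue in one place and asks it to act on the cue somewhere else. To model this, take grid mazes $M_1,\ldots,M_k$ in $\mathbb Z^d$ whose observations may include cues, and give each maze a goal. The robot starts in an unknown cell of an unknown maze. It has an extra action, *stop*, which ends the episode, and it must stop at the goal of its own maze. We assume that no maze is a translate of another with the same observations, since no policy could tell two such mazes apart.

**Proposition 3 (Hidden context)** *If the $k$ mazes have $n$ cells in all, then some clock policy stops at the correct goal from every start within $n^{1+o(1)}+O(kn)$ steps.*

**Proof.** A maze with one cell has an observation that occurs in no larger maze, so it can be stopped at once. Reset the other mazes one after another. This leaves one token in each.

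Let the *axis* of a maze be the least $i$ for which it has a passage parallel to the $i$th unit vector $v_i$. Call a cell an *$i$-end* if $-v_i$ is blocked and $v_i$ is open there. This can be read from the observation. Every maze of axis $i$ has an $i$-end, and no maze of larger axis has one.

For $i=1,\ldots,d$, walk the tokens of axis $i$ to $i$-ends, one at a time, while all tokens on $j$-ends with $j\le i$ wait. This takes at most $n$ steps. Then treat the axes in the order $i=d,\ldots,1$. While we treat axis $i$, tokens of smaller axis wait on observations that do not occur in the mazes of axis $i$. We ignore those tokens, and call an $i$-end simply an *end*.

Each round starts with all remaining tokens of axis $i$ on ends, and stops one of them. Tokens are *active* or *parked*, and at first all are active. We maintain one of two conditions:

1. Every parked token is on an end, and no active token is.
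2. Every active token is on an end, and every parked token is one step $v_i$ past an end.

A cell one step past an end is not an end. So active and parked tokens never share an observation, and we may apply any rule to the active ones. If that rule puts all of them on ends, the parked tokens simultaneously move to, or stay at, their positions in condition 2. Otherwise the parked tokens move to, or stay at, their ends, and any active token that is now on an end becomes parked. At least one token always remains active.

Suppose at least two tokens are active, and let $n'$ be the size of the smallest of their mazes. We show how to park a token within $3n'$ steps, halting as soon as one is parked.

While the active tokens share an observation, lead the token of the smallest maze on a walk through all its cells, with the other active tokens copying it. Two active tokens have different observations within $2n'$ steps, since otherwise their mazes would be translates.

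If all active tokens are then on ends, let those with one observation take $v_i$ and let the rest wait. The rest become parked. If none is on an end, let $x$ be an active token nearest to an end, and let $y$ be an active token with a different observation. Walk $x$ to its nearest end, with $y$ waiting on the first step. This takes fewer than $n'$ steps. When $x$ arrives, $y$ cannot yet be on an end, so $x$ becomes parked.

Charge these steps to the maze of the parked token, which has at least $n'$ cells. After at most $3n$ steps, only one token is active. Walk it to its goal and stop it; no other token shares its observation. Then return the parked tokens to their ends. A round takes at most $4n$ steps, and there are at most $k$ rounds. $\quad\square$

Success on such a task is thus not by itself evidence of memory, if the agent can read the time. The cue can be carried in the relation between the robot's position and the clock.

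## 5 Examples

Two examples show the limits of Theorem 1.

### 5.1 The hallway

In a hallway of $n$ cells, the tokens at the two ends need at least $(n-1)/2$ steps to meet, even under full observation. So the exponent in Theorem 1 is optimal. This is also the maze in which stationary stochastic policies need quadratic time [2]. We do not know whether the factor $n^{o(1)}$ can be replaced by a constant.

### 5.2 Moves that do not commute

The following example is of the kind Hibbard [7] used for homing sequences. Take cells $1,\ldots,n$. For each $i<n$, take a move that is open everywhere, exchanges $i$ with $i+1$, and fixes the other cells. The observation says only whether the robot is in cell 1. This system is connected, reversible and reduced.

Tokens that have not yet visited cell 1 have all received the same permutations. They therefore occupy distinct cells, and at most one of them moves down in each step. A reset must bring all but one of them to cell 1, which takes at least $(n-1)(n-2)/2$ steps. So the commutativity assumption cannot be dropped.

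Our results also assume deterministic motion, sensed walls and a known map. They do not address noisy motion, or single plans meant to solve all mazes at once [4, 13].
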